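\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\med}{median}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Minimax Rates for Functional Lagged Regression\\ with Sparse Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In functional lagged regression, a scalar time series depends linearly on all lags of a stationary sequence of random curves. We study the estimation of the filter when each curve is seen only at a few random locations and with measurement error. Rub\'in and Panaretos proved that consistent estimation is possible in this setting. We determine the minimax rates over Sobolev classes of filters, for every number $m\ge2$ of measurements per curve. We do so for the largest error over the lags, for the sum of squared errors, and for the sum of errors. The upper and lower bounds agree up to constants. Under the first loss, all of the infinitely many filter coefficients can be estimated simultaneously at the optimal rate for a single slope function and independent curves, and the smoothness of the filter need not be known. The regressors may be non-Gaussian. Their spectral density is unknown apart from a link condition that fixes the degree of ill-posedness. The density of the locations is unknown and may be discontinuous, and the errors need only have finite variance.
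\end{abstract}

\tableofcontents

\section{Introduction}

A lagged regression describes one stationary time series as a noisy, linearly filtered version of another. When the input $\{X_t\}$ consists of random curves in $\mathcal H=L^2([0,1])$ and the output $\{Z_t\}$ is scalar, the centred model reads
\begin{equation}\label{eq:model}
Z_t=\sum_{k\in\Z}\ip{b_k}{X_{t-k}}+e_t,\qquad t\in\Z,
\end{equation}
and the task is to recover the filter $b=(b_k)_{k\in\Z}$ from a stretch of length $T$.

For finite-dimensional inputs the problem is classical \citep{brillinger}, and minimax theory for scalar filters of infinite length was developed by \citet{goldenshluger}. For functional inputs it is ill-posed, since the spectral density operator of $\{X_t\}$ is compact. With fully observed curves, \citet{hkk} proved the consistency of spectral truncation, and \citet{pham} bounded the error of Tikhonov regularisation. Their bound exceeds the corresponding rate for independent data by a factor due to the smoothing over frequencies. \citet{fang} treat high-dimensional models with finitely many lags.

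Often the curves are latent, and the data on them consist only of
\begin{equation}\label{eq:obs}
Y_{ti}=X_t(x_{ti})+\epsilon_{ti},\qquad i=1,\dots,N_t,\quad t=1,\dots,T,
\end{equation}
with random locations $x_{ti}$ and possibly very small counts $N_t$. \citet{rp} introduced the model \eqref{eq:model}--\eqref{eq:obs}. They estimated the spectral and cross-spectral densities by kernel smoothing and regularised the resulting equation. Their Theorems 1 and 2 state that $\sup_k\|\hat b_k-b_k\|=o_p(1)$ for Tikhonov regularisation and for spectral truncation. They give no rate for the filter.

Sharp rates under discrete sampling have since been found for the \emph{static} model, which has independent curves and a single coefficient. After the work of \citet{hh} on complete curves and of \citet{zyz} on dense designs, \citet{yy1} obtained the minimax rates for every number $m$ of measurements per curve. \citet{yy2} attained these rates by principal components; they also describe adaptive results of Cai and Li for known eigenfunctions. If the eigenvalues decay as $j^{-\alpha}$ and the slope has smoothness $\beta$, the static rate for the squared $L^2$ error is
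\begin{equation}\label{eq:psiinf}
\psi_\infty=T^{-\frac{2\beta}{\alpha+2\beta+1}}+(Tm)^{-\frac{2\beta}{2\alpha+2\beta+1}}.
\end{equation}
These results cover neither dependent regressors nor lags. We know of no rate for the filter in \eqref{eq:model}--\eqref{eq:obs}.

The purpose of this paper is to find the minimax rates in that model. Let $\gamma>1/2$ measure the decay of the filter, in the sense that $\sum_k|k|^{2\gamma}\|b_k\|^2$ is bounded. We show that the minimax rate for $\sup_k\|\hat b_k-b_k\|^2$ is exactly $\psi_\infty$. Thus serial dependence, an unknown spectral density and uniformity over infinitely many lags together cost only a constant factor. The minimax rates for $\sum_k\|\hat b_k-b_k\|^2$ and $(\sum_k\|\hat b_k-b_k\|)^2$ are, respectively,
\begin{equation}\label{eq:psi2}
\psi_2=T^{-\frac{2\beta}{\alpha+2\beta+1+\beta/\gamma}}+(Tm)^{-\frac{2\beta}{2\alpha+2\beta+1+\beta/\gamma}},
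\qquad \psi_1=\psi_2^{\,1-1/(2\gamma)}.
\end{equation}

Our approach avoids estimating the spectral density. We solve the normal equations in the time domain, on an index set that gives more lags to the smoother basis functions. The solver is an iteration that uses a fresh stretch of data at each step. Conditionally on the latent curves these stretches are independent, so the estimation noise has a martingale structure. We bound its covariance in operator norm, which controls every lag separately. A multivariate median then makes the bound uniform over the lags.

Several ingredients are borrowed. Products of distinct measurements are used to remove the measurement error, as in \citet{ymw} and \citet{yy1}. Projection methods for noisy operators appear in \citet{ek} and \citet{hr}, and link conditions in functional regression in \citet{cj}. The averaging of iterates follows \citet{pj}, the median and its analysis follow \citet{lm}, and the selection rule is that of \citet{lepski}.

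Section~\ref{sec:model} sets out the model and the estimator. Section~\ref{sec:asymptotics} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Model and estimation methodology}\label{sec:model}

\subsection{Functional time series regression model}

We observe $Z_1,\dots,Z_T$ and the pairs $(x_{ti},Y_{ti})$ in \eqref{eq:obs}. Fix a constant $C_0\ge1$ and a known integer $m\ge2$, which may depend on $T$.
\begin{itemize}
\item[(A1)] The series $\{X_t\}$ is strictly stationary and centred, with continuous paths. Each of the arrays $\{N_t\}$, $\{x_{ti}\}$, $\{\epsilon_{ti}\}$, $\{e_t\}$ is i.i.d., and these arrays and $\{X_t\}$ are mutually independent. The errors $\epsilon_{ti}$ and $e_t$ are centred, with variances at most $C_0$.
\item[(A2)] The locations have a density $g$ with $C_0^{-1}\le g\le C_0$ on $[0,1]$, and
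$$\varpi:=\Prob(N_t\ge m)\ge m/(m+C_0).$$
\end{itemize}
Neither $g$ nor $\varpi$ is known. Any fixed law of $N_t$ with $\Prob(N_t>1)>0$ satisfies (A2) with $m=2$ and a suitable $C_0$. This is the sparse regime of \citet{rp}.

\subsection{Spectral density and smoothness of the filter}

Let $\varphi_1=1$ and $\varphi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. For $\alpha>1$ define the operator $D$ by $D\varphi_j=j^{-\alpha}\varphi_j$, and put $\|f\|_D^2=\ip{f}{Df}$. For a sequence $u=(u_k)_{k\in\Z}$ in $\mathcal H$ we write
$$u_{kj}=\ip{u_k}{\varphi_j},\qquad \|u\|^2=\sum_k\|u_k\|^2,\qquad \|u\|_D^2=\sum_k\|u_k\|_D^2,$$
and we let $D$ act on each term. Let $\mathscr R_h$ be the lag-$h$ autocovariance operator of $\{X_t\}$, and let $\mathscr F_\omega=(2\pi)^{-1}\sum_h\mathscr R_he^{-\I h\omega}$ be the spectral density operator. The series converges weakly under condition (C1) below.

The degree of ill-posedness is fixed by a link condition.
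\begin{itemize}
\item[(B1)] For all $\omega\in[-\pi,\pi]$, we have $C_0^{-1}D\le2\pi\mathscr F_\omega\le C_0D$.
\end{itemize}
The eigenfunctions of $\mathscr F_\omega$ are unknown and may change with $\omega$, and its eigenvalues may be tied. By Parseval's identity, (B1) gives, for every sequence with $\sum_k\|u_k\|<\infty$,
\begin{equation}\label{eq:link}
C_0^{-1}\|u\|_D^2\le\E\Big(\sum_k\ip{u_k}{X_{t-k}}\Big)^2\le C_0\|u\|_D^2 .
\end{equation}
The filter has smoothness $\beta>0$ and lag decay $\gamma>1/2$:
\begin{itemize}
\item[(B2)] $\displaystyle\sum_{k\in\Z}\sum_{j\ge1}\big(j^{2\beta}+|k|^{2\gamma}\big)b_{kj}^2\le C_0$.
\end{itemize}
The range $\gamma>1/2$ is exactly the one in which (B2) implies $\sum_k\|b_k\|<\infty$, the standing assumption of \citet{rp}.

\subsection{Nonparametric estimation of the filter}

The estimator depends on an integer $J\ge1$ and a real number $K\ge1$. Put
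$$\ell=\lceil\log T\rceil,\quad \eta=1/\ell,\quad R=\ell^3,\quad M=2\ell^2+1,\quad n=\lfloor T/(4RM)\rfloor,\quad T_0=\lfloor T/2\rfloor .$$
The times $t\le T_0$ form a pilot sample. From the later times we take $2RM$ disjoint blocks of $n$ consecutive integers, and arrange them in $M$ groups of $2R$ blocks. Let $\mathcal H_J$ be the span of $\varphi_1,\dots,\varphi_J$, which we identify with $\mathbb R^J$.

\begin{enumerate}
\item \emph{Design weights.} Divide $[0,1]$ into $G=\lfloor T/\ell^2\rfloor$ equal intervals $I_1,\dots,I_G$. Let $\nu_a$ be the number of $t\le T_0$ with $N_t\ge m$ and $x_{t1}\in I_a$. Estimate $\varpi$ and $1/(\varpi g)$ by
$$\hat\varpi=\frac1{T_0}\sum_a\nu_a,\qquad W(x)=\frac{T_0+1}{G(\nu_a+1)},\quad x\in I_a .$$

\item \emph{Two proxies for each curve.} With $m'=\lfloor m/2\rfloor$, define for $t>T_0$
$$V_t=\frac{\one\{N_t\ge m\}}{m'}\sum_{i=1}^{m'}Y_{ti}W(x_{ti})\sum_{j\le J}\varphi_j(x_{ti})\varphi_j\ \in\mathcal H_J .$$
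Define $V_t'$ in the same way from the measurements $i=m'+1,\dots,2m'$.

\item \emph{Normal equations.} Let
$$K_j=K(J/j)^{\alpha/(2\gamma)},\qquad \mathcal U=\{u:\ u_{kj}=0\text{ unless }j\le J\text{ and }|k|\le K_j\}.$$
Write $(u*V)_t=\sum_k\ip{u_k}{V_{t-k}}$. When working with a block $B$, we set $Z_t,V_t,V'_t$ to zero for $t\notin B$, and sums over $t$ run over $\Z$. Define $\hat c_B\in\mathcal U$ and a linear map $\hat\Gamma_B$ on $\mathcal U$ by
\begin{align*}
\ip{u}{\hat c_B}&=\frac1n\sum_tZ_t\,(u*V')_t,\\
\ip{u}{\hat\Gamma_B\theta}&=\frac1n\sum_t(u*V')_t(\theta*V)_t-\frac{1-\hat\varpi}{n}\sum_{t,k}\ip{u_k}{V'_t}\ip{\theta_k}{V_t}.
\end{align*}
The last term corrects for the indicator shared by $V_t$ and $V_t'$.

\item \emph{Iteration.} For the $i$-th group, with blocks $B_1,\dots,B_{2R}$, set $\theta^0=0$ and
$$\theta^r=\theta^{r-1}+\eta D^{-1}\big(\hat c_{B_r}-\hat\Gamma_{B_r}\theta^{r-1}\big),\qquad
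\bar\theta^{(i)}=\frac1R\sum_{r=R+1}^{2R}\theta^r .$$

\item \emph{Aggregation.} For $|k|>K$ set $\hat b_k=0$. For $|k|\le K$ let $\hat b_k$ be the minimiser of least norm, over $f\in\mathcal H_J$, of the convex function
\begin{equation}\label{eq:median}
\Phi_k(f)=\sup_{y\in\mathcal H_J,\ \|y\|=1}\Big|\med_{1\le i\le M}\ip{\bar\theta_k^{(i)}-f}{y}\Big| .
\end{equation}
\end{enumerate}

The lags $K<|k|\le K_j$ are fitted and then discarded. An omitted coefficient of a smooth basis function has a large effect on the response, and the inversion can transfer this effect to the rough basis functions. The choice of $K_j$ keeps the transferred error at the order of the truncation bias.

\section{Asymptotic results}\label{sec:asymptotics}

Temporal dependence is controlled through cumulants. Fix an even integer $p\ge2$ and a number $q$ such that
\begin{equation}\label{eq:pq}
\gamma>\tfrac12+\tfrac1p,\qquad q\ge4\alpha+8\beta+2 .
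\end{equation}
\begin{itemize}
\item[(C1)] For $2\le r\le2p$ and all $f_1,\dots,f_r\in\mathcal H$,
$$\sum_{h_1,\dots,h_{r-1}\in\Z}\big|\cum\big(\ip{X_{h_1}}{f_1},\dots,\ip{X_{h_{r-1}}}{f_{r-1}},\ip{X_0}{f_r}\big)\big|\le C_0\prod_{i=1}^r\|f_i\|_D .$$
\item[(C2)] $\E\|X_0\|_\infty^q\le C_0$.
\end{itemize}
For $\gamma>1$, cumulants up to order four suffice. As an example, take $X_t=D^{1/2}\sum_l\mathcal A_lE_{t-l}$, where the coordinates of the $E_t$ are i.i.d.\ and standardised, with all moments finite. Suppose that $\sum_l\|\mathcal A_l\|_\op<\infty$ and that $\sum_l\mathcal A_le^{-\I l\omega}$ has a uniformly bounded inverse. Then, for any $p$ and $q$, conditions (B1), (C1) and (C2) hold with a suitable $C_0$, the last by Kolmogorov's continuity criterion.

Let $\mathcal P_m(\beta,\gamma)$ be the class of laws that satisfy (A1), (A2), (B1), (B2), (C1) and (C2). The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters. They do not depend on $T$, $m$, $J$, $K$ or the law. We consider the losses
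$$d_\infty(\hat b,b)=\sup_{k\in\Z}\|\hat b_k-b_k\|,\qquad d_r(\hat b,b)=\Big(\sum_{k\in\Z}\|\hat b_k-b_k\|^r\Big)^{1/r},\quad r=1,2 .$$
The squared stochastic error at one lag will be of order
$$v_J=\frac{J^{\alpha+1}\vartheta}{T},\qquad\text{where}\quad\vartheta=1+\frac{J^\alpha}{m}.$$
The first result treats general tuning parameters.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:pq}, fix $c_0>0$, and let $T$ be large. Suppose that
\begin{equation}\label{eq:adm}
J\ge T^{2/q+c_0},\qquad K\ge T^{c_0},\qquad J^{-2\beta}+v_J\le\ell^2K^{-2\gamma}.
\end{equation}
Under every law in $\mathcal P_m(\beta,\gamma)$ there are nonnegative random variables $\bar\mu$ and $\Delta$, with $\bar\mu$ not depending on $(J,K)$, such that
$$\E\bar\mu\lesssim1,\qquad \E\Delta\lesssim J^{-2\beta}+K^{-2\gamma}+v_J/\ell,$$
and, with probability at least $1-C\ell^{-2}$,
$$d_\infty^2(\hat b,b)\lesssim\Delta+\bar\mu\,v_J,\qquad d_2^2(\hat b,b)\lesssim\Delta+\bar\mu\,Kv_J .$$
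\end{proposition}

To balance these terms, define
$$J_\infty=\min\{J:\ v_J\ge J^{-2\beta}\},\qquad J_1=J_2=\min\{J:\ J^{\beta/\gamma}v_J\ge J^{-2\beta}\}.$$
Then $J_\infty^{-2\beta}\asymp\psi_\infty$ and $J_2^{-2\beta}\asymp\psi_2$, with the rates defined in \eqref{eq:psiinf} and \eqref{eq:psi2}.

\begin{theorem}\label{thm:upper}
Let $\alpha>1$, $\beta>0$ and $\gamma>1/2$, and assume \eqref{eq:pq}. For $r\in\{1,2,\infty\}$, let $\hat b$ be the estimator with $J=J_r$ and $K=J^{\beta/\gamma}$. There is a constant $C$ such that, for every $\Lambda\ge1$,
$$\limsup_{T\to\infty}\ \sup_{m\ge2}\ \sup_{\mathcal P_m(\beta,\gamma)}\Prob\big\{d_r^2(\hat b,b)>\Lambda\psi_r\big\}\le C/\Lambda .$$
\end{theorem}

None of the three rates can be improved. Call the \emph{reference model} the one in which the $X_t$ are i.i.d.\ Gaussian with covariance $D$, the errors are standard Gaussian, $g=1$ and $N_t=m$. It satisfies (A1), (A2), (B1), (C1) and (C2) once $C_0$ exceeds a constant depending on $\alpha$ and $q$.

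\begin{theorem}\label{thm:lower}
For such $C_0$, there is a constant $C$ such that, for $r\in\{1,2,\infty\}$ and every $\Lambda\ge1$,
$$\liminf_{T\to\infty}\ \inf_{m\ge2}\ \inf_{\check b}\ \sup_{\mathcal P_m(\beta,\gamma)}\Prob\big\{d_r^2(\check b,b)>\psi_r/\Lambda\big\}\ge1-C/\Lambda ,$$
where $\check b$ ranges over all estimators.
\end{theorem}

In particular, for sparse data (fixed $m$) the conclusion $\sup_k\|\hat b_k-b_k\|=o_p(1)$ is sharpened to
$$\sup_{k\in\Z}\|\hat b_k-b_k\|=O_p\big(T^{-\beta/(2\alpha+2\beta+1)}\big),$$
and this rate is optimal.

For the loss $d_\infty$, only a lower bound on $\gamma$ that satisfies \eqref{eq:pq} is needed, because the classes shrink as $\gamma$ grows while $\psi_\infty$ stays the same. The value of $\beta$ is not needed either. Fix $0<\beta_0<\beta_1$, and let $\mathcal J$ be the set of powers of two in $[J_\infty(\beta_1),2J_\infty(\beta_0)]$. For $J\in\mathcal J$ let $\hat b^J$ be the estimator with $K=(\ell/v_J)^{1/(2\gamma)}$. Given a threshold $\Lambda\ge1$, select
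$$\hat J=\min\big\{J\in\mathcal J:\ d_\infty^2(\hat b^J,\hat b^{J'})\le4\Lambda v_{J'}\text{ for all }J'\in\mathcal J\text{ with }J'\ge J\big\}.$$

\begin{theorem}\label{thm:adapt}
Assume \eqref{eq:pq} with $\beta_1$ in place of $\beta$. For each $\beta\in[\beta_0,\beta_1]$ there is a constant $C$ such that, for every threshold $\Lambda\ge1$,
$$\limsup_{T\to\infty}\ \sup_{m\ge2}\ \sup_{\mathcal P_m(\beta,\gamma)}\Prob\big\{d_\infty^2(\hat b^{\hat J},b)>C\Lambda\psi_\infty\big\}\le C/\Lambda .$$
\end{theorem}

\section{Discussion of the rates and assumptions}\label{sec:discussion}

The rates show when further measurements on each curve stop helping. For $d_\infty$ this happens at $m\asymp T^{\alpha/(\alpha+2\beta+1)}$, the boundary found by \citet{yy1} in the static model. For $d_1$ and $d_2$ it happens earlier, at $m\asymp T^{\alpha/(\alpha+2\beta+1+\beta/\gamma)}$. Between the two values, one and the same design is dense for estimating the whole filter and sparse for estimating its individual coefficients. The loss $d_2^2$ is the criterion in the simulations of \citet{rp}. The loss $d_1$ bounds the error of the frequency response $\sum_kb_ke^{-\I k\omega}$ uniformly in $\omega$.

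Our assumptions and those of \citet{rp} are not nested. Some quantitative conditions are unavoidable for a rate, and (B1) and (B2) replace their injectivity and summability conditions. We also normalise the cumulants and require more moments of the curves. On the other hand, we need no derivatives of $g$ or of the autocovariance kernels, no summability of $|h|\,\|\mathscr R_h\|$, and no eigenvalue gaps.

The theorems concern a new estimator, and they leave open whether the kernel smoothing estimators are optimal. The sample splitting was chosen for the proofs and would be wasteful at moderate $T$. The operator $D$ is taken as known, and adaptation is proved only for $d_\infty$. The cosine basis can be replaced by any uniformly bounded orthonormal basis for which $\|(\sum_ja_j\varphi_j)'\|^2\lesssim\sum_jj^2a_j^2$ and $\|\varphi_j'\|_\infty\lesssim j$.

\appendix
\section{Proofs of formal statements}\label{sec:proofs}

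In Sections~\ref{sec:aux} and~\ref{sec:proofprop} we work under the hypotheses of Proposition~\ref{prop:main}. A quantity is called \emph{negligible} if it is $O(T^{-c})$ for some $c>0$. This property survives multiplication by powers of $\ell$. There are $O(\ell^5)$ blocks, and $n\asymp T/\ell^5$.

Since $2\gamma>1+2/p$, condition \eqref{eq:adm} implies that
\begin{equation}\label{eq:negl}
K^{1+2/p}v_J,\quad KJ^{-2\beta}\quad\text{and}\quad K^{1-2\gamma}\quad\text{are negligible}.
\end{equation}
In particular $KJ^{\alpha+1}\le T$. Using also $\alpha>1$, we have for $j\le J$
\begin{equation}\label{eq:Kj}
K_jj^\alpha\le KJ^\alpha,\qquad\sum_{j\le J}K_j\lesssim KJ^\alpha,\qquad\sum_{j\le J}K_j^{1+2/p}\lesssim K^{1+2/p}J^\alpha .
\end{equation}
We write $\tilde u(\omega)=\sum_ku_ke^{-\I k\omega}$. Integrals over $\omega$ are taken with respect to the uniform probability measure on $[-\pi,\pi]$. For $u\in\mathcal U$, the Cauchy--Schwarz inequality and \eqref{eq:Kj} give
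\begin{equation}\label{eq:norms}
\|u\|^2\le J^\alpha\|u\|_D^2,\qquad\sup_\omega\|\tilde u(\omega)\|^2\le\sum_{j\le J}3K_j\sum_ku_{kj}^2\le3KJ^\alpha\|u\|_D^2 .
\end{equation}

Let $\mathcal G$ be the $\sigma$-field generated by the whole series $\{X_t\}$ and the pilot variables $(N_t,x_{t1})_{t\le T_0}$. Given $\mathcal G$, the triples $(Z_t,V_t,V_t')$, $t>T_0$, are independent. Put
$$w=\varpi gW,\qquad\kappa=\hat\varpi/\varpi-1,\qquad\chi_t=\sum_{j\le J}\ip{X_t}{w\varphi_j}\varphi_j .$$
Then
\begin{equation}\label{eq:means}
\E(V_t\mid\mathcal G)=\E(V_t'\mid\mathcal G)=\chi_t,\qquad\E(V_t'V_t^\top\mid\mathcal G)=\chi_t\chi_t^\top/\varpi .
\end{equation}
When working with a block $B$, we also set $\chi_t$, $e_t$ and the signal $S_t=Z_t-e_t$ to zero outside $B$.

\subsection{Auxiliary lemmas}\label{sec:aux}

The first lemma shows that, in the weak norm $\|\cdot\|_D$, the unknown design causes only a parametric error.

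\begin{lemma}\label{lem:design}
We have $\E\kappa^2\lesssim1/T$, and $\E\|(w-1)f\|_D^2\lesssim\|f\|^2/T$ for all $f\in\mathcal H_J$. Outside an event of negligible probability, which depends only on the pilot variables,
\begin{equation}\label{eq:pilot}
\|W\|_\infty\lesssim1,\qquad|\kappa|\le1/\ell,\qquad\tfrac12\|f\|_D\le\|wf\|_D\le\tfrac32\|f\|_D\quad\text{for all }f\in\mathcal H_J .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\E\kappa^2$ holds because $T_0\hat\varpi$ is binomial and $\varpi\gtrsim1$. Let $\bar g$ equal the average of $g$ on each $I_a$. The count $\nu_a$ is binomial with success probability $\varpi_a=\varpi\int_{I_a}g\asymp1/G$. On $I_a$ we have $w=\rho_a\,g/\bar g$, where $\rho_a=(T_0+1)\varpi_a/(\nu_a+1)$. Summing the binomial probabilities gives
$$\E\rho_a=1-(1-\varpi_a)^{T_0+1},\qquad\E\frac1{(\nu_a+1)\cdots(\nu_a+i)}\le\{(T_0+1)\varpi_a\}^{-i}.$$
Together with
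$$\frac1{(\nu+1)^2}\le\frac1{(\nu+1)(\nu+2)}+\frac3{(\nu+1)(\nu+2)(\nu+3)},$$
this yields $|\E\rho_a-1|\le e^{-c\ell^2}$ and $\var\rho_a\lesssim G/T$.

Nonincreasing functions of two different multinomial counts have nonpositive covariance \citep{jp}. Splitting real numbers $z_a$ according to their sign, we obtain $\var(\sum_az_a\rho_a)\le2\sum_az_a^2\var\rho_a$. Take $z_a=\int_{I_a}f\varphi_lg/\bar g$, so that $\sum_az_a^2\lesssim\|f\|^2/G$. It follows that
$$\E\|(w-\E w)f\|_D^2=\sum_{l\ge1}l^{-\alpha}\var\ip{wf}{\varphi_l}\lesssim\|f\|^2/T .$$

Next, $\E w-1$ differs from $h=g/\bar g-1$ by $O(e^{-c\ell^2})$ uniformly. The function $h$ is bounded and integrates to zero on each $I_a$. Hence $|\int hF|\lesssim G^{-1}\int|F'|$ for smooth $F$. Let $y\in\mathcal H$ satisfy $\sum_ll^\alpha\ip{y}{\varphi_l}^2\le1$, and let $y_G$ be its projection on $\mathcal H_G$. Then
$$\|y-y_G\|\le G^{-\alpha/2},\qquad\|y_G\|\le1,\qquad\|y_G'\|\lesssim1+G^{1-\alpha/2},\qquad\|f'\|\lesssim J\|f\| .$$
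Taking $F=fy_G$ gives
$$|\ip{hf}{y}|\lesssim(G^{-\alpha/2}+J/G)\|f\|\lesssim T^{-1/2}\|f\|,$$
where we used $\alpha>1$ and $J^{\alpha+1}\le T$. The supremum of the left-hand side over $y$ is $\|hf\|_D$. This proves the second claim.

By Chernoff's bound, $\nu_a\ge T_0\varpi_a/2$ for all $a$ with probability at least $1-Ge^{-c\ell^2}$, and then $\|W\|_\infty\lesssim1$. Chebyshev's inequality handles $\kappa$. Finally, $\sum_{j\le J}j^\alpha\|(w-1)\varphi_j\|_D^2$ has expectation $O(v_J)$, so it is at most $1/4$ outside an event of negligible probability. In that case the Cauchy--Schwarz inequality gives $\|(w-1)f\|_D\le\|f\|_D/2$ for all $f\in\mathcal H_J$.
\end{proof}

The second lemma shows that the latent design is well conditioned in every block. It is the only place where the cumulant bounds are used.

\begin{lemma}\label{lem:gram}
Outside a $\mathcal G$-measurable event of negligible probability, the following hold for every block $B$:
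\begin{align}
\frac1n\sum_t(u*\chi)_t^2&\asymp\|u\|_D^2&&\text{for all }u\in\mathcal U,\label{eq:gram1}\\
\frac1n\int|\tilde\chi_j(\omega)|^2\,\|\tilde u(\omega)\|^2&\lesssim j^{-\alpha}\|u\|^2&&\text{for all }u\in\mathcal U,\ j\le J.\label{eq:gram2}
\end{align}
Here $\tilde\chi_j(\omega)=\sum_{t\in B}\chi_{tj}e^{-\I t\omega}$.
\end{lemma}

\begin{proof}
Condition on pilot variables that satisfy \eqref{eq:pilot}. For each lag $k$ there are exactly $n$ values of $t$ with $t-k\in B$. Thus \eqref{eq:link} gives, for every finitely supported sequence $u$ in $\mathcal H_J$,
\begin{equation}\label{eq:Egram}
\E\,\frac1n\sum_t(u*\chi)_t^2\asymp\sum_k\|wu_k\|_D^2\asymp\|u\|_D^2 .
\end{equation}

Let $\zeta_{tj}=j^{\alpha/2}\ip{X_t}{w\varphi_j}$. By (C1) and \eqref{eq:pilot}, these centred stationary series have joint cumulants of orders $2,\dots,2p$ that are absolutely summable, uniformly in the indices $j\le J$. For $1\le L\le n$ put
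$$Q(\omega)=\frac1n\sum_{s,t\in B,\ |s-t|\le L}e^{-\I(s-t)\omega}\big(\zeta_{sj}\zeta_{tj'}-\E\zeta_{sj}\zeta_{tj'}\big),\qquad Q_{jj'}^*(L)=\sup_\omega|Q(\omega)| .$$
Consider the cumulant of order $r\in\{2,\dots,p\}$ of the real or the imaginary part of $Q(\omega)$. The joint cumulant of $r$ products of two variables is the sum, over the indecomposable partitions of the $r\times2$ table of these variables, of the products of the cumulants of the parts \citep[Theorem 2.3.2]{brillinger}. Partitions with a singleton contribute zero, so we may assume that there are at most $r$ parts.

Fix such a partition, and choose one time index in each part as its anchor. The product of cumulants depends only on the offsets from the anchors, and its absolute sum over these offsets is $O(1)$. For fixed offsets, the first anchor takes at most $n$ values. By indecomposability, the parts can be ordered so that each later part shares a row with an earlier one. The restriction $|s-t|\le L$ in that row leaves at most $2L+1$ values for its anchor. Hence the cumulant is
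$$O(n^{-r}\,n\,L^{r-1})=O\big((L/n)^{r-1}\big)=O\big((L/n)^{r/2}\big).$$
Expressing moments through cumulants, we get $\E|Q(\omega)|^p\lesssim(L/n)^{p/2}$. Since $Q^{p/2}$ is a trigonometric polynomial of degree at most $pL/2$, we have $\sup|Q|^p\le(pL+1)\int|Q|^p$. Therefore
$$\E\,Q_{jj'}^*(L)^2\lesssim L^{1+2/p}/n .$$

Note that $2K_1\le2KJ^\alpha\le n$ by \eqref{eq:negl} and \eqref{eq:Kj}. By the same two displays, the variable
$$\sum_{j,j'\le J}Q_{jj'}^*\big(2\max(K_j,K_{j'})\big)^2+\sum_{j\le J}Q_{jj}^*(2K_1)^2$$
has expectation $\lesssim(J/n)\sum_jK_j^{1+2/p}\lesssim\ell^5K^{1+2/p}v_J$, which is negligible. Outside an event of negligible probability, this variable is therefore at most $\ell^{-2}$ for all blocks.

Write the quadratic form $n^{-1}\sum_t(u*\chi)_t^2$, minus its expectation, in the coordinates $j^{-\alpha/2}u_{kj}$ of $\mathcal U$. The $(j,j')$ block of its matrix is a submatrix of the Toeplitz matrix with symbol $Q$, where $L=2\max(K_j,K_{j'})$. The operator norm of this block is at most $Q^*_{jj'}(L)$. Hence the whole matrix has operator norm at most $1/\ell$, and \eqref{eq:Egram} gives \eqref{eq:gram1}.

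In the same way, \eqref{eq:Egram} and the bound on $Q_{jj}^*(2K_1)$ give $n^{-1}\sum_t(\sum_ka_k\chi_{t-k,j})^2\lesssim j^{-\alpha}\sum_ka_k^2$ for all real sequences supported on $|k|\le K_1$. Apply this with $a_k=u_{kl}$, sum over $l\le J$, and use Parseval's identity to obtain \eqref{eq:gram2}.
\end{proof}

Let $b^\circ$ be the orthogonal projection of $b$ on $\mathcal U$, and let $\Xi_t=1+\|X_t\|_\infty^2$. For each block define
$$\varrho_B^2=\kappa^2+\frac1n\sum_t\big(S_t-(b^\circ*\chi)_t\big)^2,\qquad\mu_B=\frac1n\sum_{t\in B}\Xi_t^2,$$
and put $c_B=\E(\hat c_B\mid\mathcal G)$ and $\Gamma_B=\E(\hat\Gamma_B\mid\mathcal G)$. Let $\Omega\in\mathcal G$ be the event on which \eqref{eq:pilot}, \eqref{eq:gram1} and \eqref{eq:gram2} hold and, in addition,
\begin{equation}\label{eq:Omega}
\max_{1\le t\le T}\Xi_t\le J,\qquad\max_B\mu_B\le\ell^7,\qquad\max_BKJ^\alpha\varrho_B^2\le1 .
\end{equation}

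\begin{lemma}\label{lem:bias}
We have $J^\alpha\E\varrho_B^2\lesssim J^{-2\beta}+K^{-2\gamma}+v_J/\ell$ and $\Prob(\Omega)\ge1-C\ell^{-2}$. On $\Omega$, each $\Gamma_B$ is symmetric, and
$$\ip{u}{\Gamma_Bu}\asymp\|u\|_D^2\quad\text{for }u\in\mathcal U,\qquad\|D^{-1/2}(c_B-\Gamma_Bb^\circ)\|\lesssim\varrho_B .$$
\end{lemma}

\begin{proof}
If $j>J$, then $j^{-\alpha}\le J^{-\alpha-2\beta}j^{2\beta}$. If $j\le J$ and $|k|>K_j$, then $j^{-\alpha}\le J^{-\alpha}K^{-2\gamma}|k|^{2\gamma}$. Hence (B2) gives
$$\|b-b^\circ\|_D^2\lesssim J^{-\alpha}(J^{-2\beta}+K^{-2\gamma}).$$
Now $S_t-(b^\circ*\chi)_t=\sum_k\ip{f_{tk}}{X_{t-k}}$, where
$$f_{tk}=\big(\one\{t\in B\}-\one\{t-k\in B\}\big)b_k+\one\{t-k\in B\}(b_k-wb_k^\circ).$$
The first bracket is nonzero for at most $2|k|$ values of $t$. Apply \eqref{eq:link} conditionally on the pilot variables, and then Lemma~\ref{lem:design}, to get
$$\E\varrho_B^2\lesssim\frac1T+\frac1n\sum_k|k|\,\|b_k\|^2+\|b-b^\circ\|_D^2+\frac{\|b^\circ\|^2}{T}\lesssim\frac1n+\|b-b^\circ\|_D^2 .$$
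The first claim follows because $J^\alpha/n\lesssim\ell^5v_J/J\lesssim v_J/\ell$.

By Markov's inequality, the first condition in \eqref{eq:Omega} fails with probability $O(TJ^{-q/2})$, which is negligible by \eqref{eq:adm}. The second fails with probability $O(\ell^5/\ell^7)$, since $\E\mu_B\lesssim1$. The third fails with negligible probability by the first claim and \eqref{eq:negl}. With Lemmas~\ref{lem:design} and~\ref{lem:gram}, this bounds $\Prob(\Omega)$.

Finally, \eqref{eq:means} gives $\ip{u}{c_B}=n^{-1}\sum_tS_t(u*\chi)_t$ and
$$\ip{u}{\Gamma_B\theta}=\frac1n\sum_t(u*\chi)_t(\theta*\chi)_t+\kappa\,\Pi(u,\theta),\qquad\Pi(u,\theta)=\frac1n\sum_{t,k}\ip{u_k}{\chi_t}\ip{\theta_k}{\chi_t}.$$
Applying \eqref{eq:gram1} to sequences supported at lag zero shows that $|\Pi(u,\theta)|\lesssim\|u\|_D\|\theta\|_D$. Since $|\kappa|\le1/\ell$, we obtain $\ip{u}{\Gamma_Bu}\asymp\|u\|_D^2$. The Cauchy--Schwarz inequality, \eqref{eq:gram1} and $\|b^\circ\|_D\lesssim1$ give $|\ip{u}{c_B-\Gamma_Bb^\circ}|\lesssim\varrho_B\|u\|_D$.
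\end{proof}

The next lemma is the main step. It bounds the noise of one iteration in every direction, and it requires no bound on the norm of $\hat\Gamma_B-\Gamma_B$.

\begin{lemma}\label{lem:noise}
Work conditionally on $\mathcal G$, on the event $\Omega$. Let $\theta=b^\circ+a+z$ be a random element of $\mathcal U$ that is independent of the data in block $B$. Here $a$ is nonrandom, $\E z=0$ and $\|\cov(D^{1/2}z)\|_\op\le\lambda$. Then
$$\xi=D^{-1/2}\big\{(\hat c_B-c_B)-(\hat\Gamma_B-\Gamma_B)\theta\big\}$$
satisfies $\E(\xi\mid\theta)=0$ and
$$\|\cov\xi\|_\op\lesssim\frac{\vartheta\mu_B}{n}\,\Theta,\qquad\text{where}\quad\Theta=1+KJ^\alpha\|a\|_D^2+KJ^{\alpha+1}\lambda .$$
\end{lemma}

\begin{proof}
The first claim follows from independence. For $t\in B$ write $V_t=\iota_t\bar V_t$ and $V_t'=\iota_t\bar V_t'$, where $\iota_t=\one\{N_t\ge m\}$. The variables $\iota_t,\bar V_t,\bar V_t'$ are independent. The last two have mean $\chi_t/\varpi$, and $\|\chi_t\|^2\lesssim\Xi_t$ by Bessel's inequality. Their covariances have operator norm $O(\Xi_t/m)$, because $\E\{Y_{ti}W(x_{ti})f(x_{ti})\}^2\lesssim\Xi_t\|f\|^2$ for $f\in\mathcal H_J$. Also $1-\varpi\le C_0/m$. Put $U_t=V_t-\chi_t$ and $U_t'=V_t'-\chi_t$. Conditioning on $\iota_t$ gives, for any fixed $J\times J$ matrix $A$,
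\begin{equation}\label{eq:covU}
\|\cov U_t\|_\op+\|\cov U_t'\|_\op\lesssim\frac{\Xi_t}{m},\qquad\var\ip{V_t'}{AV_t}\lesssim\frac{\Xi_t^2}{m}\|A\|_F^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Fix $u\in\mathcal U$ with $\|u\|_D=1$, and put $A_h=\sum_ku_k\theta_{k+h}^\top$. Then
$$n\ip{u}{\hat\Gamma_B\theta}=\sum_{s\ne t}\ip{V_s'}{A_{s-t}V_t}+\hat\varpi\sum_t\ip{V_t'}{A_0V_t}.$$
Expanding around $\chi$ gives $n\ip{D^{1/2}u}{\xi}=\mathscr S_1+\mathscr S_2-\mathscr S_3-\mathscr S_4+\mathscr S_5$, where
\begin{align*}
\mathscr S_1&=\sum_te_t(u*V')_t,&
\mathscr S_2&=\sum_t\big(S_t-(\theta*\chi)_t\big)(u*U')_t,\\
\mathscr S_3&=\sum_t(u*\chi)_t(\theta*U)_t,&
\mathscr S_4&=\sum_{s\ne t}\ip{U_s'}{A_{s-t}U_t},
\end{align*}
$$\mathscr S_5=\sum_t\Big[\ip{U_t'}{A_0\chi_t}+\ip{\chi_t}{A_0U_t}-\hat\varpi\big\{\ip{V_t'}{A_0V_t}-\varpi^{-1}\ip{\chi_t}{A_0\chi_t}\big\}\Big].$$
It suffices to show that $\E\mathscr S_i^2\lesssim n\vartheta\mu_B\Theta$ for each $i$. Note that $\mu_B\ge1$ and $J/m\le J^\alpha/m\le\vartheta$.

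We use two preliminary bounds. First, $\sum_k\|b_k^\circ\|\lesssim1$, so \eqref{eq:Kj} and \eqref{eq:norms} give
\begin{equation}\label{eq:suptheta}
\sup_\omega\E\|\tilde\theta(\omega)\|^2\lesssim1+KJ^\alpha\|a\|_D^2+\lambda\sum_{j\le J}K_jj^\alpha\lesssim\Theta .
\end{equation}
Second, let $(y_t)$ be a fixed, finitely supported real sequence, and let $f\in\mathcal U$ be fixed. We have $\sum_ty_t(f*U)_t=\sum_s\ip{\sum_ky_{s+k}f_k}{U_s}$. Independence, \eqref{eq:covU}, the bound $\Xi_s\le J$ and Parseval's identity give
\begin{equation}\label{eq:linear}
\E\Big(\sum_ty_t(f*U)_t\Big)^2\lesssim\frac Jm\int|\tilde y|^2\|\tilde f\|^2 .
\end{equation}
The same holds for $U'$. We apply \eqref{eq:covU} and \eqref{eq:linear} conditionally on $\theta$.

\emph{The term $\mathscr S_1$.} By \eqref{eq:gram1}, \eqref{eq:covU} and \eqref{eq:norms},
$$\E\mathscr S_1^2\lesssim\sum_t(u*\chi)_t^2+\sum_{s\in B}\frac{\Xi_s}{m}\|u\|^2\lesssim n\vartheta\mu_B .$$

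\emph{The term $\mathscr S_2$.} Write $S-\theta*\chi=y-z*\chi$, where $y=S-b^\circ*\chi-a*\chi$. By \eqref{eq:gram1}, $\sum_ty_t^2\lesssim n(\varrho_B^2+\|a\|_D^2)$. Thus \eqref{eq:norms} and \eqref{eq:Omega} give
$$\frac Jm\int|\tilde y|^2\|\tilde u\|^2\lesssim\frac Jm\,nKJ^\alpha\big(\varrho_B^2+\|a\|_D^2\big)\lesssim n\vartheta\Theta .$$
The Fourier transform of $z*\chi$ is $\sum_{k,j}z_{kj}e^{-\I k\omega}\tilde\chi_j(\omega)$. Its second moment is at most $3\lambda\sum_jK_jj^\alpha|\tilde\chi_j(\omega)|^2$. By \eqref{eq:gram2}, \eqref{eq:Kj} and \eqref{eq:norms}, its contribution to \eqref{eq:linear} is at most a constant times
$$\frac Jm\,n\lambda\|u\|^2\sum_{j\le J}K_j\lesssim n\,\frac{J^\alpha}{m}\,KJ^{\alpha+1}\lambda\le n\vartheta\Theta .$$

\emph{The term $\mathscr S_3$.} By \eqref{eq:linear}, \eqref{eq:suptheta} and \eqref{eq:gram1},
$$\E\mathscr S_3^2\lesssim\frac Jm\,\Theta\sum_t(u*\chi)_t^2\lesssim n\vartheta\Theta .$$

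\emph{The terms $\mathscr S_4$ and $\mathscr S_5$.} Given $\theta$, summands of $\mathscr S_4$ with different unordered pairs $\{s,t\}$ are uncorrelated. The $(s,t)$ summand has second moment $\lesssim m^{-2}\Xi_s\Xi_t\|A_{s-t}\|_F^2$. For each $h$, the sum of $\Xi_s\Xi_t$ over $s,t\in B$ with $s-t=h$ is at most $n\mu_B$. Given $\theta$, the summands of $\mathscr S_5$ are independent and centred, with variances $\lesssim\Xi_t^2\|A_0\|_F^2/m$. Hence
$$\E\mathscr S_4^2+\E\mathscr S_5^2\lesssim\frac{n\mu_B}{m}\,\E\sum_h\|A_h\|_F^2=\frac{n\mu_B}{m}\int\|\tilde u\|^2\,\E\|\tilde\theta\|^2\lesssim n\mu_B\frac{J^\alpha}{m}\Theta ,$$
by \eqref{eq:suptheta} and \eqref{eq:norms}.
\end{proof}

The last lemma is the median-of-means argument of \citet{lm}. We include the proof because our vectors are biased and not identically distributed.

\begin{lemma}\label{lem:median}
Let $M$ be odd, and let $f_i=f+a_i+z_i\in\mathbb R^J$, $i=1,\dots,M$. Suppose that $f$ and the $a_i$ are nonrandom, and that the $z_i$ are independent and centred. Put $\bar a^2=M^{-1}\sum_i\|a_i\|^2$, and let $\sigma>0$ satisfy $M^{-1}\sum_i\|\cov z_i\|_\op\le\sigma^2$. If $\hat f$ minimises $\Phi(\cdot)=\sup_{\|y\|=1}|\med_i\ip{f_i-\cdot}{y}|$, then, with probability at least $1-e^{-M/32}$,
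$$\|\hat f-f\|^2\lesssim\bar a^2+\sigma^2(1+J/M).$$
\end{lemma}

\begin{proof}
Put $x=64\sigma(1+\sqrt{J/M})$ and $h(s)=\min\{1,(|s|/x-1)_+\}$. The function $h$ vanishes at zero, is $1/x$-Lipschitz, and satisfies $\one\{|s|\ge2x\}\le h(s)\le s^2/x^2$. Let $F=\sup_{\|y\|=1}M^{-1}\sum_ih(\ip{z_i}{y})$. The symmetrisation and contraction inequalities give
$$\E F\le\frac{\sigma^2}{x^2}+\frac4{xM}\Big(\sum_i\E\|z_i\|^2\Big)^{1/2}\le\frac{\sigma^2}{x^2}+\frac{4\sigma\sqrt{J/M}}{x}\le\frac18 .$$
Changing one $z_i$ changes $F$ by at most $1/M$. By the bounded differences inequality, $F\le1/4$ with probability at least $1-e^{-M/32}$. Also, at most $M/9$ indices have $\|a_i\|>3\bar a$. So, when $F\le1/4$, for every unit vector $y$ more than half of the indices satisfy $|\ip{f_i-f}{y}|\le2x+3\bar a$. Hence $\Phi(f)\le2x+3\bar a$. The median commutes with translations, so $\|\hat f-f\|\le\Phi(\hat f)+\Phi(f)\le2\Phi(f)$.
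\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proofprop}

Let $\bar\mu$ and $\bar\varrho^2$ be the averages of $\mu_B$ and $\varrho_B^2$ over all $2RM$ blocks, and put
$$\Delta=J^{-2\beta}+K^{-2\gamma}+J^\alpha\bar\varrho^2 .$$
The bounds on $\E\bar\mu$ and $\E\Delta$ follow from (C2) and Lemma~\ref{lem:bias}. From now on we work conditionally on $\mathcal G$, on the event $\Omega$.

\emph{Step 1: the recursion.} Fix a group, and index the quantities attached to its block $B_r$ by $r$. The error $\delta_r=D^{1/2}(\theta^r-b^\circ)$ satisfies $\|\delta_0\|\lesssim1$ and
$$\delta_r=P_r\delta_{r-1}+\eta h_r+\eta\xi_r,\qquad P_r=I-\eta D^{-1/2}\Gamma_rD^{-1/2},\qquad h_r=D^{-1/2}(c_r-\Gamma_rb^\circ),$$
where $\xi_r$ is the variable of Lemma~\ref{lem:noise} with $\theta=\theta^{r-1}$. The blocks are conditionally independent, so the $\xi_r$ are martingale differences. The quantities $P_r$ and $h_r$ are nonrandom. By Lemma~\ref{lem:bias}, for large $T$ we have $\|h_r\|\lesssim\varrho_r$ and $\|P_r\|_\op\le\tau:=1-c\eta$. Consequently $\|\E\delta_r\|\lesssim\tau^r+\max_B\varrho_B$. With \eqref{eq:Omega} and $KJ^\alpha\le T$, this gives
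$$KJ^\alpha\|\E\delta_r\|^2\lesssim1+T\tau^r .$$

\emph{Step 2: the covariance of the noise.} Put $y_r=KJ^{\alpha+1}\|\cov\delta_r\|_\op$, so that $y_0=0$. Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:xi1}
\|\cov\xi_r\|_\op\lesssim\frac{\vartheta\mu_r}{n}\big(1+T\tau^{r-1}+y_{r-1}\big).
\end{equation}
Moreover, $\cov\delta_r=P_r\cov(\delta_{r-1})P_r+\eta^2\cov\xi_r$. The factor $KJ^{\alpha+1}\vartheta\mu_r/n\lesssim\ell^{12}Kv_J$ is negligible. For large $T$ we have $\tau^2+\eta^2\le\tau$, and therefore
$$y_r\le\tau^2y_{r-1}+\eta^2\big(1+T\tau^{r-1}+y_{r-1}\big)\le\tau y_{r-1}+\eta^2\big(1+T\tau^{r-1}\big).$$
It follows that $y_r\lesssim1+RT\tau^r$ for $r\le2R$. Inserting this in \eqref{eq:xi1} yields
\begin{equation}\label{eq:xi2}
\|\cov\xi_r\|_\op\lesssim\frac{\vartheta\mu_r}{n}\big(1+RT\tau^r\big).
\end{equation}

\emph{Step 3: averaging.} The average $\bar\delta=R^{-1}\sum_{r=R+1}^{2R}\delta_r$ equals
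$$\frac1R\sum_{r=R+1}^{2R}P_r\cdots P_1\delta_0+\sum_{r=1}^{2R}H_r(h_r+\xi_r),\qquad H_r=\frac\eta R\sum_{s=\max(r,R+1)}^{2R}P_s\cdots P_{r+1},$$
where an empty product is the identity. Summing a geometric series gives $\|H_r\|_\op\lesssim R^{-1}\tau^{(R-r)_+}$. Furthermore, $\tau^{r+(R-r)_+}\le\tau^R\le e^{-c\ell^2}$, which is smaller than any power of $T$. The orthogonality of the $\xi_r$ and \eqref{eq:xi2} now give
$$\|\cov\bar\delta\|_\op\lesssim\frac{\vartheta}{nR}\cdot\frac1R\sum_{r=1}^{2R}\mu_r,\qquad\|\E\bar\delta\|^2\lesssim e^{-c\ell^2}+\frac1R\sum_{r=1}^{2R}\varrho_r^2 .$$
On $\mathcal U$ we have $\|D^{-1/2}\|_\op^2=J^\alpha$, and $nR\asymp T/M$. Averaging over the $M$ groups, we obtain
\begin{equation}\label{eq:groups}
\frac1M\sum_{i=1}^M\|\cov\bar\theta^{(i)}\|_\op\lesssim\frac MJ\,\bar\mu\,v_J,\qquad\frac1M\sum_{i=1}^M\|\E\bar\theta^{(i)}-b^\circ\|^2\lesssim\Delta .
\end{equation}

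\emph{Step 4: aggregation.} The vectors $\bar\theta^{(1)},\dots,\bar\theta^{(M)}$ are conditionally independent, and $\|\cov\bar\theta_k^{(i)}\|_\op\le\|\cov\bar\theta^{(i)}\|_\op$. Put $\bar a_k^2=M^{-1}\sum_i\|\E\bar\theta_k^{(i)}-b_k^\circ\|^2$, so that $\sum_k\bar a_k^2\lesssim\Delta$ by \eqref{eq:groups}. Apply Lemma~\ref{lem:median} to \eqref{eq:median} at each lag, and note that $M\le J$. With probability at least $1-3Ke^{-M/32}$,
$$\|\hat b_k-b_k^\circ\|^2\lesssim\bar a_k^2+\bar\mu\,v_J\qquad\text{for all }|k|\le K .$$
The exceptional probability is negligible, since $K\le T$ and $M>2\ell^2$. For $|k|\le K$, the function $b_k^\circ$ is the projection of $b_k$ on $\mathcal H_J$. Hence (B2) gives
$$\sum_{|k|\le K}\|b_k^\circ-b_k\|^2+\sum_{|k|>K}\|b_k\|^2\lesssim J^{-2\beta}+K^{-2\gamma}\le\Delta .$$
Taking the supremum and the sum over $k$ gives the two error bounds. Since $\Prob(\Omega)\ge1-C\ell^{-2}$, the proof is complete. \qed

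\subsection{Proof of Theorem~\ref{thm:upper}}

Since $v_J\le2J^{2\alpha+1}/T$, each $J_r$ is at least $(T/2)^{1/(2\alpha+2\beta+1+\beta/\gamma)}$. This exponent is strictly larger than $2/q$, by \eqref{eq:pq} and $\beta/\gamma<2\beta$. We have $K^{-2\gamma}=J^{-2\beta}$. By the minimality of $J_r$,
\begin{equation}\label{eq:balance}
v_J\asymp J^{-2\beta}\quad\text{if }r=\infty,\qquad Kv_J\asymp J^{-2\beta}\quad\text{if }r\in\{1,2\}.
\end{equation}
Thus \eqref{eq:adm} holds for some $c_0>0$ and all large $T$, uniformly in $m$. For $r\in\{2,\infty\}$, Proposition~\ref{prop:main} bounds $d_r^2(\hat b,b)$, with probability at least $1-C\ell^{-2}$, by a random variable with expectation $O(J^{-2\beta})=O(\psi_r)$. Markov's inequality gives the claim.

For $r=1$, the Cauchy--Schwarz inequality and (B2) give
$$d_1^2(\hat b,b)\lesssim Kd_2^2(\hat b,b)+\sum_{|k|>K}|k|^{-2\gamma}\lesssim K\big\{d_2^2(\hat b,b)+J^{-2\beta}\big\}.$$
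Since $KJ^{-2\beta}\asymp\psi_1$, the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We work in the reference model, and write $\Prob_b$ for the law of the data under the filter $b$. Let $J=J_r$.

\emph{Step 1: the information in the data.} Suppose that $b$ satisfies (B2), has finitely many nonzero coefficients, and has $b_{kj}=0$ for $j\le J$. We claim that the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Prob_b,\Prob_0)\lesssim T\|b\|^2\min(J^{-\alpha},mJ^{-2\alpha})\lesssim J\|b\|^2/v_J .
\end{equation}
Let $\mathbb Y$ denote all locations and measurements. Its law does not depend on $b$. Let $S\in\mathbb R^T$ have entries $S_t=\sum_k\ip{b_k}{X_{t-k}}$. Given $\mathbb Y$, the vector of responses is Gaussian with mean $\E(S\mid\mathbb Y)$ and covariance $I+\Sigma$, where $0\le\Sigma\le\cov S$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
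$$\mathrm{KL}(\Prob_b,\Prob_0)=\tfrac12\E\big\{\|\E(S\mid\mathbb Y)\|^2+\tr\Sigma-\log\det(I+\Sigma)\big\}\le\tfrac12\E\|\E(S\mid\mathbb Y)\|^2+\tfrac14\|\cov S\|_\op\tr\cov S .$$
We have $\|\cov S\|_\op\le(\sum_k\|b_k\|_D)^2\lesssim J^{-\alpha}$ and $\tr\cov S\le TJ^{-\alpha}\|b\|^2$. So the last term is $O(TJ^{-2\alpha}\|b\|^2)$, which is within the bound \eqref{eq:KL}.

Because the curves are independent,
$$\E\{\E(S_t\mid\mathbb Y)^2\}=\sum_k\E\big\{\E(\ip{b_k}{X_{t-k}}\mid\mathbb Y)^2\big\}.$$
The $k$-th term is zero unless $1\le t-k\le T$, and it is always at most $\|b_k\|_D^2\le J^{-\alpha}\|b_k\|^2$. Given the locations $x_1,\dots,x_m$ of curve $t-k$, the second moment of the conditional mean is $y^\top\Sigma_Y^{-1}y$. Here $y_i=(Db_k)(x_i)$, and $\Sigma_Y\ge I$ is the covariance matrix of the $m$ measurements. Averaging over the locations shows that the $k$-th term is also at most $m\|Db_k\|^2\le mJ^{-2\alpha}\|b_k\|^2$. This proves \eqref{eq:KL}.

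\emph{Step 2: a family of filters.} Put $L=1$ if $r=\infty$, and $L=\lfloor J^{\beta/\gamma}\rfloor$ otherwise. By \eqref{eq:balance}, $Lv_J\asymp J^{-2\beta}$. For $s>0$ and a binary array $\sigma=(\sigma_{kj})$ indexed by $1\le k\le L$ and $J<j\le2J$, define
$$b^\sigma_{kj}=\varepsilon\sigma_{kj},\qquad\varepsilon^2=\frac{sJ^{-2\beta}}{LJ},$$
with all other coefficients equal to zero. Then $\|b^\sigma\|^2\le sJ^{-2\beta}$, and (B2) holds whenever $s\le(4^\beta+1)^{-1}$. By \eqref{eq:KL}, $\mathrm{KL}(\Prob_{b^\sigma},\Prob_0)\le CsLJ$.

The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov} provides, for $LJ\ge8$, at least $2^{LJ/8}$ arrays with pairwise Hamming distances at least $LJ/8$. Take two of them, and let $h_k\le J$ be the number of their differences at lag $k$. Then $\sum_kh_k\ge LJ/8$. It follows that $\max_kh_k\ge J/8$ and $\sum_k\sqrt{h_k}\ge L\sqrt J/8$. The corresponding filters therefore satisfy
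$$d_\infty^2\ge\frac{sJ^{-2\beta}}{8L},\qquad d_2^2\ge\frac{sJ^{-2\beta}}8,\qquad d_1^2\ge\frac{sLJ^{-2\beta}}{64}.$$
For the chosen $r$, they are thus separated by $d_r^2>4c_1s\psi_r$, for some constant $c_1>0$.

\emph{Step 3: conclusion.} An estimator with $d_r^2(\check b,b^\sigma)\le c_1s\psi_r$ identifies $\sigma$ within this family. By Fano's inequality, the probability that it fails to do so, averaged over the family, is at least
$$1-\frac{CsLJ+\log2}{(LJ/8)\log2}\ge1-C's-\frac8J .$$
Take $s=1/(c_1\Lambda)$, and recall that $J\to\infty$ uniformly in $m$. This proves the theorem for all $\Lambda$ above a constant. For the remaining $\Lambda$ it is trivial after enlarging $C$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Let $J^*$ be the smallest power of two with $J^*\ge J_\infty(\beta)$. Since $J_\infty(\beta)$ is nonincreasing in $\beta$, we have $J^*\in\mathcal J$. Also $v_{J^*}\asymp\psi_\infty$. Let $\mathcal J^*=\{J\in\mathcal J:J\ge J^*\}$, which has $O(\ell)$ elements.

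For $J\in\mathcal J^*$ we have $J^{-2\beta}\le v_J=\ell K^{-2\gamma}$. Moreover, $v_J\lesssim J_\infty(\beta_0)^{-2\beta_0}$, so $K$ is at least a positive power of $T$. The lower bound on $J$ was checked in the proof of Theorem~\ref{thm:upper}. Hence \eqref{eq:adm} holds with a common $c_0$.

Write $\Delta_J$ for the variable $\Delta$ of Proposition~\ref{prop:main}. By a union bound, with probability $1-O(1/\ell)$,
$$\max_{J\in\mathcal J^*}\frac{d_\infty^2(\hat b^J,b)}{v_J}\lesssim\bar\mu+\sum_{J\in\mathcal J^*}\frac{\Delta_J}{v_J}.$$
The right-hand side has expectation $\lesssim1+\sum_{J\in\mathcal J^*}(J^{-2\beta}/v_J+1/\ell)$. This is $O(1)$, because $J^{-2\beta}/v_J$ is at most one at $J^*$ and decreases geometrically along $\mathcal J^*$. Therefore, with probability at least $1-C/\Lambda-O(1/\ell)$,
$$d_\infty^2(\hat b^J,b)\le\Lambda v_J\qquad\text{for all }J\in\mathcal J^* .$$
On this event, the triangle inequality and the monotonicity of $v_J$ show that $J^*$ satisfies the condition defining $\hat J$. Hence $\hat J\le J^*$, and
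$$d_\infty(\hat b^{\hat J},b)\le d_\infty(\hat b^{\hat J},\hat b^{J^*})+d_\infty(\hat b^{J^*},b)\le3\sqrt{\Lambda v_{J^*}}\lesssim\sqrt{\Lambda\psi_\infty}.$$
This completes the proof. \qed

\end{document}
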